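# Tomography of fermions from the fewest single-particle bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many different single-particle bases must be measured to identify a state of $\eta$ fermions in $n\ge2\eta$ modes. For wavefunctions, the number is bounded independently of $n$. Exactly $\eta+1$ real bases are necessary and sufficient to distinguish all real wavefunctions, and $\mathcal O(\eta^2)$ random bases distinguish all complex ones. In contrast, the $k$-body reduced density matrix ($k$-RDM) of an arbitrary mixed state requires $\binom{n+1}{k}$ bases, the inverse eigenvalue of the number-conserving shadow channel. We prove that random bases attain this number exactly for $k\le3$, and within a factor $1+8\ln(n)/n$ for every $k$.

## I. Introduction

The simplest number-conserving measurement of a fermion state is an orbital rotation followed by a readout of occupations. Low [1] built classical shadows from this measurement by drawing a new Haar-random basis for each shot. The resulting channel has eigenvalues $\binom{n+1}{j}^{-1}$, and the average variance of the $k$-RDM estimator is controlled by the particle number $\eta$. Later work bounds the variance of individual RDM entries [2] and of Slater overlaps [3]. These results count shots. Experiments often take many shots in each of a few fixed bases [4], which raises a different question: how many bases are needed at all?

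The answer is known when every basis of a $d$-dimensional Hilbert space is available. Mixed states need $d+1$ bases, and four suffice for pure states [5,6]. Single-particle bases, however, have only $n^2$ parameters, while $d=\binom n\eta$. Fermionic schemes that break number symmetry use about $\frac{10}{3}n^2$ circuits for the 2-RDM [7], or $\mathcal O_k(n^k\log n)$ random circuits for the $k$-RDM [8]. The closest earlier work concerns photons, where Banchi, Kolthammer and Kim [9] derived a lower bound by counting dimensions and observed numerically that it is attained.

Here we answer the question for fermions. A list of orthonormal single-particle bases *distinguishes* two states if their occupation distributions differ in at least one of the bases. We assume $1\le\eta\le n/2$, since particle–hole conjugation covers the other fillings, and we identify wavefunctions that differ by a global phase.

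**Theorem 1 (Wavefunctions).**

*(a) No list of $\eta$ bases distinguishes all wavefunctions, and no list of $\eta$ real bases distinguishes all real wavefunctions.*

*(b) For almost every real diagonal matrix $A$ and real vector $c$, the eigenbases of $A+t\,cc^T$ at any $\eta+1$ distinct real values of $t$ distinguish all real wavefunctions.*

*(c) There is an absolute constant $C$ such that $C\eta^2$ independent Haar-random bases almost surely distinguish all complex wavefunctions.*

In (b) and (c), one list works for every pair of wavefunctions, with no exceptional set. We know of no earlier such bound that is independent of $n$. The real case covers nondegenerate eigenstates of real Hamiltonians, such as field-free nonrelativistic electronic Hamiltonians.

Mixed states need far more bases. A list *determines the $k$-RDM* if it distinguishes any two $\eta$-particle density matrices with different $k$-RDMs. The case $k=\eta$ is full tomography.

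**Theorem 2 (Reduced density matrices).** *Let $1\le k\le\eta$.*

*(a) Any list that determines the $k$-RDM has at least $\binom{n+1}{k}$ bases.*

*(b) Almost surely, $\big\lfloor(1+\frac{8\ln n}{n})\binom{n+1}{k}\big\rfloor$ Haar-random bases determine it.*

*(c) If $k\le3$, then almost surely $\binom{n+1}{k}$ Haar-random bases determine it.*

Thus the optimal number for the 2-RDM is exactly $n(n+1)/2$. This is asymptotically a factor $20/3$ below the schedule of [7], which also measures number-changing terms.

The proofs have four steps.

In Section II, we show that $\eta+1$ eigenbases of $A+t\,cc^T$ fix the statistics for all $t$, and that a nonzero wavefunction has few vanishing amplitudes along this family. That the family has commuting partners linear in $t$ is known from integrable models [10]. The reduction of the real problem to disjoint supports is the complement property of [11].

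In Section III, we combine this count of zeros with relative phases measured along an expander graph. The use of expanders is borrowed from phase retrieval by polarization [12].

In Section IV, we obtain the lower bound for RDMs by the counting method of [9]. A Poincaré inequality then shows that random bases are nearly non-redundant until little remains unmeasured. We finish with the stationarity lemma of Taveira Blomenhofer and Casarotti [13], which extends ideas of Ådlandsvik and Nenashev. That lemma alone loses a constant factor when $k\ll n$.

In Section V, we prove the exact count by adding one mode at a time, in the spirit of the Horace method for interpolation [14]. Its combinatorial input is in Appendix A.

### A. Notation

Let $V=\mathbb C^n$. A basis of $V$ is an invertible matrix $g$, and it induces a basis $|I\rangle$ of $\wedge^\eta V$ indexed by $\eta$-subsets of $[n]$. We write $E_{pq}$ for the matrix units and $\hat X=\sum X_{pq}a_p^\dagger a_q$. An operator is *invisible* in $g$ if its matrix in the induced basis has zero diagonal. Two states are undistinguished exactly when their difference is invisible in every basis of the list.

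The proofs use non-orthogonal bases, which is justified as follows. We say *generic* for membership in a nonempty Zariski-open subset of an irreducible parameter space. Two kinds of condition are Zariski open:

- a given family of vectors spans a given space;
- no nonzero operator of rank at most $r$ is invisible in all bases of a list.

The second is open because such operators form a projective variety. One example therefore proves the generic statement, and finitely many generic statements hold simultaneously. Since the unitary group is connected and Zariski dense in $GL_n(\mathbb C)$, a generic statement holds almost surely for Haar-random bases.

## II. Real wavefunctions

We begin with the lower bound.

*Proof of Theorem 1(a).* Pick one orbital from each of the $\eta$ bases. Let $F\subset V$ be an $\eta$-dimensional subspace containing them, and let $F'\subset F^\perp$ also have dimension $\eta$. Each chosen orbital is occupied in the Slater determinant $|F\rangle$ and empty in $|F'\rangle$. The two determinants therefore have disjoint supports in every basis, so $(|F\rangle\pm|F'\rangle)/\sqrt2$ are undistinguished. For real bases, $F$ and $F'$ can be taken real. ∎

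For the upper bound, let $H_t=A+t\,cc^T$, where $A=\mathrm{diag}(\varepsilon_i)$ has distinct real entries and all $c_i$ are real and nonzero. Put

$$P(x)=\prod_i(x-\varepsilon_i),\qquad \nu(x)_i=\frac{c_iP(x)}{x-\varepsilon_i},\qquad Q(x)=c^T\nu(x).$$

Then

$$\det(x-H_t)=P(x)-tQ(x),\qquad (x-H_t)\,\nu(x)=\big(P(x)-tQ(x)\big)c .$$

For real $t$ the spectrum is simple, because an eigenvector orthogonal to $c$ would be an eigenvector of $A$, and none of those is orthogonal to $c$. The eigenvalues $\lambda_1(t)<\dots<\lambda_n(t)$ are thus analytic in $t$, and the eigenvectors are $\nu(\lambda_i(t))\ne0$.

Let $o_t$ be the real orthonormal eigenbasis, and let $\psi_I(t)$ be the amplitudes in $o_t$ of a possibly complex vector $\psi$. Up to a nonzero factor independent of $\psi$, the amplitude $\psi_I(t)$ is the value at $(\lambda_i(t))_{i\in I}$ of

$$F_\psi(y_1,\dots,y_\eta)=\psi^T\big(\nu(y_1)\wedge\dots\wedge\nu(y_\eta)\big).$$

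This polynomial has degree at most $n-1$ in each variable. From now on, $A$ and $c$ are generic.

**Theorem 3 (Rank one).** *No operator of rank one is invisible in $\eta+1$ of the bases $o_t$.*

*Proof.* Suppose that $\rho=\psi\chi^T$ is invisible at $\eta+1$ values of $t$. The adjugate $B_z(t)=\mathrm{adj}(z-H_t)$ is affine in $t$, because $cc^T$ has rank one. If $\hat n_i(t)$ are the number operators of $o_t$, then

$$\hat B_z(t)=\sum_i\hat n_i(t)\prod_{j\ne i}\big(z-\lambda_j(t)\big).$$

For any $z_1,\dots,z_\eta$, the function

$$t\longmapsto\mathrm{Tr}\big[\rho\,\hat B_{z_1}(t)\cdots\hat B_{z_\eta}(t)\big]$$

is therefore a polynomial of degree at most $\eta$ with $\eta+1$ zeros. It vanishes identically.

Given any real $t$ and any $I$, take the $z$'s to be $(\lambda_i(t))_{i\in I}$. This gives $\psi_I(t)\chi_I(t)=0$. But Lemma 4 below, applied to $F_\psi$ and $F_\chi$, shows that a nonzero vector has a vanishing amplitude at only finitely many $t$. Hence $\psi=0$ or $\chi=0$. ∎

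Theorem 1(b) follows. If real $\psi$ and $\phi$ are undistinguished, then $(\psi+\phi)(\psi-\phi)^T$ has diagonal entries $\psi_I^2-\phi_I^2=0$, so $\phi=\pm\psi$.

**Lemma 4 (Counting zeros).** *Let $f(y_1,\dots,y_n)$ be a polynomial of degree at most $d_i$ in $y_i$. For $\sigma\in S_n$, put $f_\sigma(t)=f(\lambda_{\sigma(1)}(t),\dots,\lambda_{\sigma(n)}(t))$. Either every $f_\sigma$ vanishes identically, or, for uniformly random $\sigma$,*

$$\sum_{t\in\mathbb R}\Pr_\sigma\big[f_\sigma(t)=0\big]\le\frac1n\sum_id_i .$$

*Proof.* First, the roots of $P-tQ$ have monodromy group $S_n$. By partial fractions, a general line in the projective space of degree-$n$ polynomials has the form $P-tQ$ for some complex $A,c$. Such a line meets the discriminant only at polynomials with a single double root. Real parameters are Zariski dense, so the same holds for generic real $A,c$. The monodromy group is thus generated by transpositions. It is transitive because $P$ and $Q$ are coprime, which makes $P-tQ$ irreducible. A transitive group generated by transpositions is $S_n$.

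Consequently, if one $f_\sigma$ vanishes identically, analytic continuation shows that all do. Otherwise $\prod_\sigma f_\sigma(t)$ is not identically zero. It is a symmetric polynomial in the roots, of degree at most $d=(n-1)!\sum_id_i$ in each. It therefore has total degree at most $d$ in the elementary symmetric polynomials, which are affine in $t$. So it is a polynomial in $t$ of degree at most $d$. Every pair $(\sigma,t)$ with $f_\sigma(t)=0$ contributes a zero, counted with multiplicity. Dividing by $n!$ proves the bound. ∎

## III. Complex wavefunctions

The difference of two pure states has rank at most two. By Section I A, Theorem 1(c) follows from the next statement.

**Theorem 5 (Rank two).** *There is a list of $\mathcal O(\eta^2)$ bases such that no nonzero operator of rank at most two is invisible in all of them.*

*Proof.* Take the graph on the modes supplied by Lemma 6 below, with degrees at most $\Delta$. Label the ordered pairs $(p,q)$ of adjacent modes by distinct nonzero numbers $\zeta_{pq}$, and put $X_l=\sum\zeta_{pq}^{\,l}E_{pq}$. Fix a set $T$ of $12\eta$ real numbers. Our list is

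$$o_t,\qquad o_te^{sX_l}\qquad(t\in T,\ 0\le l<2\Delta\eta),$$

for a sufficiently small $s\ne0$.

Suppose that the claim fails along a sequence $s\to0$. Normalize the invisible operators and pass to a convergent subsequence. The limit $\rho\ne0$ has rank at most two. In each basis $o_t$ with $t\in T$, it satisfies

$$\rho_{II}=0,\qquad \sum_{(p,q)}\zeta_{pq}^{\,l}\,\langle I|[\rho,a_p^\dagger a_q]|I\rangle=0 .$$

Only pairs with exactly one end in $I$ contribute, and there are at most $2\Delta\eta$ of them. Each contributes a single entry of $\rho$, up to sign. Inverting a Vandermonde matrix gives

$$\rho_{IJ}=0\quad\text{if }J=I,\text{ or if }J\text{ arises from }I\text{ by moving one particle along an edge.}\tag{1}$$

By Theorem 3, $\rho$ has rank exactly two. Write $\rho=\psi\chi^T+\psi'\chi'^T$, with $\psi,\psi'$ independent and $\chi,\chi'$ independent. Then $\rho_{IJ}=\Psi_I\cdot\Xi_J$, where $\Psi_I=(\psi_I,\psi_I')$ and $\Xi_J=(\chi_J,\chi'_J)$.

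Call $I$ *bad at $t$* if $\psi_I(t)\chi_I(t)=0$, and let $\beta_t$ be the fraction of sets that are bad at $t$. Lemma 4, applied to $F_\psi$ and $F_\chi$, gives

$$\sum_t\beta_t<2\eta.\tag{2}$$

Fix $t\in T$ and an $(\eta-1)$-subset $K$. There are $m=n-\eta+1>n/2$ modes outside $K$. Let $S$ consist of those $p$ for which $K\cup p$ is not bad. If $p,q\in S$ are adjacent, then by (1) both $\Psi_{K\cup p}$ and $\Psi_{K\cup q}$ annihilate the nonzero vector $\Xi_{K\cup p}\in\mathbb C^2$. They are therefore parallel. Since they are nonzero, parallelism propagates through any connected subset of $S$.

By Lemma 6, some connected subset misses at most $n/8<m/4$ vertices of $S$. Hence

$$\det(\Psi_{K\cup p},\Psi_{K\cup q})=0\tag{3}$$

for a fraction at least $\frac12-2(1-|S|/m)$ of the ordered pairs $p\ne q$ outside $K$. Averaging over $K$ shows that (3) holds for a fraction at least $\frac12-2\beta_t$ of all triples $(K,p,q)$. By (2), these fractions sum over $t\in T$ to more than $6\eta-4\eta=2\eta$.

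Up to a nonzero factor, the determinant in (3) is the value at the eigenvalues of

$$F_\psi(y_K,y_p)F_{\psi'}(y_K,y_q)-F_{\psi'}(y_K,y_p)F_\psi(y_K,y_q).$$

The degrees of this polynomial in its variables sum to at most $2\eta(n-1)$. Lemma 4 therefore forces (3) to hold for all triples and all real $t$.

Choose a $t$ at which no amplitude of $\psi$ vanishes. By (3), the ratio $\psi'_I/\psi_I$ is unchanged when any one particle moves, so it is constant. This contradicts the independence of $\psi$ and $\psi'$. ∎

**Lemma 6 (Expanders).** *For every $n$ there is a graph on $[n]$, with degrees at most an absolute constant $\Delta$, in which every vertex set $S$ has a connected subset, possibly empty, missing at most $n/8$ of its vertices.*

*Proof.* This is a standard random construction. Put $\delta=1/24$, draw $2/\delta^2$ independent uniform permutations $\pi$, and join each $p$ to each $\pi(p)\ne p$. For disjoint sets $S_1,S_2$ of size at least $\delta n$, one permutation has $\pi(S_1)\cap S_2=\emptyset$ with probability at most $e^{-\delta^2n}$. Since $4^ne^{-2n}<1$, some outcome has an edge between every two such sets.

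We may assume $|S|\ge3\delta n=n/8$. If all components of $S$ were smaller than $\delta n$, some union of them would have size in $[\delta n,2\delta n)$ and no edge to the rest of $S$, which is impossible. So one component has size at least $\delta n$, and the rest of $S$ is then smaller than $\delta n$. ∎

## IV. Reduced density matrices

Let $\mathcal A=\wedge(V\oplus V^*)$, with graded parts $\mathcal A_{p,q}=\wedge^pV\otimes\wedge^qV^*$. For a basis $g=(v_i)$ with dual basis $(v_i^*)$, put

$$x_i=v_iv_i^*,\qquad\omega=\sum_ix_i,\qquad R=\mathcal A/(\omega).$$

The $x_i$ commute and square to zero, and $\omega$ does not depend on $g$. Let $C_j(g)$ be the span of the products of $j$ of the $x_i$, and let $W_j(g)$ be its image in $R_{j,j}$.

We identify $\mathcal A_{j,j}$ with the operators on $\wedge^jV$, so that $C_j(g)$ consists of the diagonal operators. The $k$-body operators on $\eta$ particles then form $\omega^{\eta-k}\mathcal A_{k,k}$. We use three standard consequences of the Lefschetz decomposition and Pieri's rule [15]:

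- Multiplication by $\omega$ is injective on $\mathcal A_{p,q}$ when $p+q<n$.
- $R_{p,q}=0$ when $p+q>n$.
- The spaces $R_{j,j}$ with $j\le n/2$ are pairwise inequivalent irreducible representations of $GL_n$.

**Theorem 7 (Completeness criterion).** *Orthonormal bases $g_1,\dots,g_M$ determine the $k$-RDM if and only if $\sum_iW_j(g_i)=R_{j,j}$ for every $j\le k$. Moreover, $\dim R_{j,j}=\binom{n+1}{j}\dim W_j(g)$.*

*Proof.* Small multiples of any traceless Hermitian operator are differences of states. The list therefore determines the $k$-RDM exactly when every $k$-body operator lies in $\sum_iC_\eta(g_i)$.

The facts above give $\mathcal A_{\eta,\eta}\cong\bigoplus_{j\le\eta}R_{j,j}$, and the $k$-body operators are the summands with $j\le k$. The space $C_\eta(g)$ consists of the vectors fixed by all invertible matrices diagonal in $g$. It therefore splits as $\bigoplus_jW_j(g)$, which proves the criterion. Finally,

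$$\frac{\dim R_{j,j}}{\dim W_j(g)}=\frac{\binom nj^2-\binom n{j-1}^2}{\binom nj-\binom n{j-1}}=\binom{n+1}{j}.\qquad∎$$

This proves Theorem 2(a). It also explains the connection with [1]. The shadow channel is the average of the orthogonal projectors onto $C_\eta(g)$, so its eigenvalue on $R_{j,j}$ is the inverse of this ratio.

Since $\binom{n+1}{j}$ increases for $j\le n/2$, Theorem 2(b) follows from the next result.

**Theorem 8 (Near-optimal spanning).** *Let $1\le k\le n/2$ and $N=\binom{n+1}{k}$. Then $R_{k,k}$ is spanned by at most $(1+8\ln(n)/n)N$ generic spaces $W_k(g)$.*

*Proof.* Put $w=\dim W_k(g)\le N$ and $\gamma=4/(n+4)$. Let $L_m$ be the sum of $m$ generic spaces, and write its codimension as $\kappa_mNw$. Lemma 9 below gives

$$\kappa_m-\kappa_{m+1}\ge\frac{\kappa_m}{N(\kappa_m+\gamma)} .$$

By concavity, $\kappa+\gamma\ln\kappa$ falls by at least $1/N$ at each step, starting from $1$. Hence $\kappa_m\le\gamma^2$ after $\lceil N(1+2\gamma\ln(1/\gamma))\rceil$ steps.

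The increments $\delta_m=\dim L_{m+1}-\dim L_m$ are nonincreasing, and they decrease strictly while $0<\delta_m<w$. This is the stationarity lemma [13, Lemma 3.2], whose argument we recall. For a further generic space $W$, we have $\dim(W\cap L_m)=w-\delta_m$. If $\delta_m=\delta_{m+1}<w$, this nonzero intersection is unchanged when a generic summand is added to $L_m$ and an old one is removed. Replacing all summands in turn gives a nonzero vector that lies in $L_m$ for generic choices. Such vectors form an invariant subspace. Irreducibility gives $L_m=R_{k,k}$, so $\delta_m=0$.

At most $\gamma^2Nw$ dimensions remain to be filled. This takes at most $\gamma^2N$ steps with increment $w$. The other increments are distinct positive integers, so there are at most $\sqrt{2\gamma^2Nw}\le\sqrt2\gamma N$ of them. Using $1\le\gamma N/2$ and $\gamma\le2/3$, the total is at most

$$N\Big[1+\gamma\Big(2\ln\tfrac1\gamma+\gamma+\sqrt2+\tfrac12\Big)\Big]\le N\big[1+2\gamma\ln(n+4)\big]\le N\Big(1+\frac{8\ln n}{n}\Big).\qquad∎$$

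**Lemma 9 (Gain from one basis).** *If $L\subset R_{k,k}$ has codimension $\kappa Nw$, then for generic $g$,*

$$\dim(L+W_k(g))-\dim L\ge\frac{w\kappa}{\kappa+\gamma}.$$

*Proof.* Give $R_{k,k}$ a unitarily invariant inner product. Let $\Pi$ project onto $W_k(\mathbb 1)$, the zero weight space, and let $\Theta$ project onto $L^\perp$. For Haar-random $u$, put

$$Z=u^{-1}(\Theta-\kappa)u,\qquad f(u)=\Pi Z\Pi .$$

With Hilbert–Schmidt norms, Schur's lemma gives $\mathbb Ef=0$ and $\mathbb E\|\Pi Z\|^2=w\kappa(1-\kappa)$.

The Casimir operator $\sum E_{pq}E_{qp}$ has eigenvalue $\sum_i\mu_i^2+\sum_{i<j}(\mu_i-\mu_j)$ at highest weight $\mu$. This is at least $2n$ when $\mu\ne0$ and $\sum_i\mu_i=0$. Since $f$ has mean zero and is invariant under the center, its Peter–Weyl expansion yields

$$2n\,\mathbb E\|f\|^2\le\sum_{p\ne q}\mathbb E\big\|\Pi[Z,E_{pq}]\Pi\big\|^2\le4\sum_{p\ne q}\mathbb E\|\Pi ZE_{pq}\Pi\|^2 .$$

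The terms with $p=q$ are absent because $E_{pp}\Pi=0$.

The maps $E_{pq}\Pi$ land in distinct nonzero weight spaces. Each has operator norm at most $\sqrt2$, because rotations of two modes act on $R_{k,k}$ with spin at most one. The right-hand side is thus at most $8\,\mathbb E(\|\Pi Z\|^2-\|f\|^2)$, which gives $\mathbb E\|f\|^2\le\gamma w\kappa$.

The gain in dimension is the rank of $F=\Pi u^{-1}\Theta u\Pi=\kappa\Pi+f$. By Cauchy–Schwarz, its generic value is at least

$$\frac{(\mathbb E\,\mathrm{Tr}F)^2}{\mathbb E\,\mathrm{Tr}F^2}\ge\frac{\kappa^2w^2}{\kappa^2w+\gamma w\kappa}.\qquad∎$$

## V. Exact count for $k\le3$

By Theorem 7, the following result implies Theorem 2(c).

**Theorem 10 (Optimal spanning).** *For $k\le3$ and $n\ge2k$, the space $R_{k,k}$ is the direct sum of $\binom{n+1}{k}$ generic spaces $W_k(g)$.*

The induction passes through other bidegrees. For $\alpha\in V^*$, let $\iota_\alpha$ be the antiderivation with $\iota_\alpha v=\alpha(v)$ and $\iota_\alpha V^*=0$, so that $\iota_\alpha\omega=\alpha$. Let $C'_j(g)\subset C_j(g)$ be spanned by the products that omit $x_1$. For $\sigma\in\{0,1\}$, consider the following statements, in which every subspace has its own generic parameters.

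- $\mathsf A(n,k)$: $R_{k,k}$ is spanned by $\binom{n+1}{k}$ spaces $C_k(g)$.
- $\mathsf B_\sigma(n,k)$: $R_{k-1,k}$ is spanned by $\binom n{k-1-\sigma}$ *contractions* $\iota_\beta C_k(g)$ and $\binom n{k-1+\sigma}-\binom n{k-1-\sigma}$ *products* $\beta\,C_{k-1}(g)$.
- $\mathsf C_\sigma(n,k)$: $R_{k-2,k}$ is spanned by $\binom n{k-2-\sigma}$ spaces $\iota_\alpha\iota_\beta C'_k(g)$ and $\binom n{k-1+\sigma}-\binom n{k-2-\sigma}$ spaces $\alpha\beta\,C_{k-2}(g)$.

Binomial coefficients with a negative lower index are zero.

*Proof.* The statement $\mathsf A(n,0)$ is trivial. So is $\mathsf B_\sigma(n,1)$, since $R_{0,1}=V^*$ is spanned by one contraction or by $n$ products. The statements $\mathsf A(2k-1,k)$ and $\mathsf B_\sigma(2k-2,k)$ hold because their target spaces vanish. Lemma 13 in Appendix A supplies $\mathsf C_\sigma(n,k)$ for $k=2,3$ and $n\ge2k-2$.

Treat $k=1,2,3$ in turn. For $k\ge2$, induction on $n$ with Lemma 12 proves $\mathsf B_\sigma(n,k)$. Induction with Lemma 11 then proves $\mathsf A(n,k)$. The sum is direct by the dimension count in Theorem 7. ∎

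Both lemmas add a mode $e$ to $V$. Let $\tilde R$ be the quotient algebra for $V\oplus\mathbb Ce$, in which $ee^*=-\omega$. Then

$$\tilde R_{p,q}=\mathcal M_{p,q}\oplus eR_{p-1,q}\oplus e^*R_{p,q-1},\qquad\mathcal M=\mathcal A/(\omega^2).\tag{4}$$

The space $\mathcal M_{p,q}$ has the subspace $\omega R_{p-1,q-1}$, with quotient $R_{p,q}$.

Write $\tilde g=(g,e)$. Let $G_\alpha$ be the change of basis that fixes $e$ and sends $v\in V$ to $v+\alpha(v)e$. It fixes $V^*$ and sends $e^*$ to $e^*-\alpha$. For $y\in\mathcal A$, we have in $\tilde R$

$$G_\alpha y=y+e\,\iota_\alpha y,\qquad G_\alpha(\omega y)=\omega y+e\,\alpha y .\tag{5}$$

Our subspaces will depend on a parameter $s\ne0$. A vector is *reached* if it is a limit, as $s\to0$, of vectors in their sum. Reached vectors form a subspace. If every vector is reached, the subspaces span for small $s$.

**Lemma 11.** *For $k\ge1$ and $n\ge2k-1$, the statements $\mathsf A(n,k)$, $\mathsf A(n,k-1)$, $\mathsf B_0(n,k)$ and $\mathsf B_1(n,k)$ imply $\mathsf A(n+1,k)$.*

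*Proof.* Divide the $\binom{n+2}{k}$ bases into four groups:

1. $\binom{n+1}{k-1}$ bases $\tilde g$;
2. $\binom nk-\binom n{k-2}$ bases $G_\alpha\tilde g$;
3. $\binom n{k-2}$ bases $G_{\alpha/s}\tilde g$;
4. $\binom n{k-1}$ bases as in group 3, with vectors and covectors interchanged.

Group 1 contributes the spaces $\omega C_{k-1}(g)$, which span $\omega R_{k-1,k-1}$ by $\mathsf A(n,k-1)$.

Subtracting these vectors in (5), group 2 reaches $e\,\alpha C_{k-1}(g)$. After multiplication by $s$, group 3 reaches $e\,\iota_\alpha C_k(g)$. Together they span $eR_{k-1,k}$ by $\mathsf B_1(n,k)$. Likewise, group 4 reaches $e^*R_{k,k-1}$, by $\mathsf B_0(n,k)$ with $V$ and $V^*$ interchanged.

The remaining quotient of (4) is $R_{k,k}$. Groups 1 and 2 contribute $\binom{n+1}{k}$ spaces $C_k(g)$ to it, and these span by $\mathsf A(n,k)$. ∎

**Lemma 12.** *For $k\ge2$ and $n\ge2k-2$, the statements $\mathsf B_\sigma(n,k)$, $\mathsf B_\sigma(n,k-1)$, $\mathsf A(n,k-1)$ and $\mathsf C_\sigma(n,k)$ imply $\mathsf B_\sigma(n+1,k)$.*

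*Proof.* Let $(b,d)$ be the numbers of contractions and products in $\mathsf B_\sigma(n,k)$, and let $(b',d')$ be those in $\mathsf B_\sigma(n,k-1)$. All are nonnegative, and $b\ge b'$. By Pascal's rule, we have $b+b'$ contractions and $d+d'$ products to choose. Put $\mathcal Q=\mathcal M_{k-1,k}\oplus eR_{k-2,k}$ and choose them as follows.

| Number | Subspace of $\tilde R_{k-1,k}$ | A subspace of $\mathcal Q$ that it contains |
|---|---|---|
| $b+b'$ | $G_\alpha\,\iota_{e^*+\beta}\,C_k(\tilde g)$ | $G_\alpha\,\iota_\beta C_k(g)$ |
| $d$ | $G_\alpha\big(\beta\,C_{k-1}(\tilde g)\big)$ | $G_\alpha\big(\beta\,C_{k-1}(g)\big)$ |
| $d'$ | $(e^*+\beta)\,C_{k-1}(\tilde g)$ | $\omega\beta\,C_{k-2}(g)$ |

Modulo $\mathcal Q$, the first and third rows contain $e^*h$ for every $h\in C_{k-1}(g)$, as the images of $ee^*h$ and $h$ respectively. Since $b+b'+d'=\binom{n+1}{k-1}$, they generically span $\tilde R_{k-1,k}/\mathcal Q$ by $\mathsf A(n,k-1)$. It remains to show that the last column generically spans $\mathcal Q$, and for this we may specialize the parameters.

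Arrange $2b'$ spaces of the first row in pairs. The first member of a pair has $\alpha=0$ and generic $(g,\beta)$, scaled so that $\beta(v_1)=1$. It contributes $\iota_\beta C_k(g)$. The second member has shear $G_{s\alpha}$, covector $v_1^*$, and basis

$$v'_1=v_1,\qquad v'_i=v_i-\beta(v_i)v_1\quad(i\ge2).$$

The dual of this basis is $\beta,v_2^*,\dots,v_n^*$. For $f\in C'_j(g)$, the same polynomial in the new $x'_i$ is $f'=f-v_1\iota_\beta f$. Therefore

$$\iota_{v_1^*}f'=-\iota_\beta f,\qquad\iota_{v_1^*}(x_1'f')=\beta f .$$

So the second member contains $G_{s\alpha}\iota_\beta C'_k(g)$ and $G_{s\alpha}(\beta C'_{k-1}(g))$. By (5), the pair reaches

$$e\,\iota_\alpha\iota_\beta C'_k(g)\qquad\text{and}\qquad\beta\,C'_{k-1}(g).\tag{6}$$

In $\mathcal M$ we have

$$\iota_\beta(\omega^2h)=2\omega\beta h,\qquad\omega\,\iota_\beta h=\iota_\beta(\omega h)-\beta h .\tag{7}$$

Since $C_{k-1}=C'_{k-1}+\omega C_{k-2}$, the first identity shows that the pair reaches all of $\beta C_{k-1}(g)$. The second then shows that it reaches $\omega\,\iota_\beta C_{k-1}(g)$. Together with the third row, the pairs reach $\omega R_{k-2,k-1}$, by $\mathsf B_\sigma(n,k-1)$.

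The other spaces in the first two rows number $b-b'+d=\binom n{k-1+\sigma}-\binom n{k-2-\sigma}$. Each contains $G_\alpha(\omega\beta h)$ for $h\in C_{k-2}(g)$, where for the first row we use (7). By (5), each now reaches $e\,\alpha\beta\,C_{k-2}(g)$. With the first space in (6) from each of the $b'$ pairs, these span $eR_{k-2,k}$ by $\mathsf C_\sigma(n,k)$.

The remaining quotient of $\mathcal Q$ is $R_{k-1,k}$. It receives $b$ independent generic contractions and $d$ generic products, which span by $\mathsf B_\sigma(n,k)$. ∎

## VI. Conclusion

The continuum of bases in number-conserving shadows can be replaced by a finite list whose length depends strongly on what is known about the state. Arbitrary states need about $\binom{n+1}{\eta}$ bases, complex wavefunctions need $\mathcal O(\eta^2)$, and real wavefunctions need exactly $\eta+1$ real bases.

Two gaps remain. For complex wavefunctions we have not closed the range between $\eta+1$ and $\mathcal O(\eta^2)$, and our constant is large. For $k\ge4$ we have proved the count $\binom{n+1}{k}$ only asymptotically. Lemmas 11 and 12 hold for every $k$, so the statements $\mathsf C_\sigma(n,k)$ would give the exact count in general.

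All our results concern exact outcome probabilities. We do not bound the number of shots needed when the list is as short as possible.

## Appendix A: Spanning in bidegree $(k-2,k)$

**Lemma 13.** *The statement $\mathsf C_\sigma(n,k)$ holds for $k=2,3$ and $n\ge2k-2$.*

*Proof.* Let $k=2$, so that $R_{0,2}=\wedge^2V^*$. For $\sigma=1$, take the $\binom n2$ products $v_i^*v_j^*$. For $\sigma=0$, the generic space $\iota_\alpha\iota_\beta C'_2(g)$ contains all $v_i^*v_j^*$ with $i,j\ge2$. The $n-1$ products $v_1^*v_j^*$ supply the rest.

Let $k=3$ and $n\ge4$. We make two reductions.

First, replace $v_i$ by $v_i+\theta(v_i)v_1/s$ for $i\ge2$, and take $\alpha,\beta,\theta$ generic in the annihilator $v_1^\perp$. The covectors $v_i^*$ with $i\ge2$ are unchanged. As $s\to0$, the space $\iota_\alpha\iota_\beta C'_3$ reaches

$$v_1\,\iota_\alpha\iota_\beta\iota_\theta C'_3(g)=v_1\otimes\wedge^3(v_1^\perp).$$

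We may therefore use the spaces $Y(v)=v\otimes\wedge^3(v^\perp)$.

Second, in place of $\alpha\beta\,C_1(g)$ we may use a *packet*, meaning the span of any $n-1$ elements of $\alpha\beta R_{1,1}$. To see this, suppose that a collection containing a packet spans. Modulo the other members, multiplication by $\alpha\beta$ maps $R_{1,1}$ onto a space of dimension at most $n-1$. By Lemma 14 below, a generic $W_1(g)$ already maps onto it. Packets can thus be replaced one at a time.

Let $e_i$ be the standard basis and $x_i=e_ie_i^*$. The space $R_{1,3}$ is spanned by the monomials $e_ie_J^*$ with $|J|=3$, subject to the relations $\omega e_a^*e_b^*=0$.

*Case $\sigma=1$.* We have one space $Y(e_1)$ and $\binom n3-1$ packets. Modulo $Y(e_1)$ and the relations with $1\notin\{a,b\}$, only the monomials with $i\ge2$ are needed.

For each of the $\binom n3-(n-2)$ triples $J\not\supset\{1,2\}$, these $n-1$ monomials form a packet. For $J=\{1,2,j\}$, the relation $\omega e_1^*e_j^*=0$ expresses the monomial with $i=2$ through those already covered. This leaves the $(n-2)^2$ monomials with $i,j\ge3$, and the relation $\omega e_1^*e_2^*=0$ removes one more. The remaining $(n-1)(n-3)$ monomials are divisible by $e_1^*e_2^*$, so they form $n-3$ packets. The total is $\binom n3-1$.

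*Case $\sigma=0$.* We have $Y(e_1),\dots,Y(e_n)$ and $\binom n2-n$ packets. The spaces $Y(e_i)$ contain every monomial with $i\notin J$. For each pair $\{a,b\}$, it remains to cover any $n-3$ of the $n-2$ monomials $x_ie_a^*e_b^*$, since their sum is zero.

Read the indices modulo $n$. For each of the $\binom n2-n$ pairs $\{a,b\}$ that are not cyclically adjacent, form a packet from $n-3$ of its own monomials together with

$$x_b\,e_a^*e_{a+1}^*\qquad\text{and}\qquad x_a\,e_b^*e_{b+1}^* .$$

All of these are divisible by $e_a^*e_b^*$. An adjacent pair $\{a,a+1\}$ then has $x_be_a^*e_{a+1}^*$ covered for every $b\notin\{a-1,a,a+1\}$. These are $n-3$ monomials, as required. ∎

**Lemma 14.** *For any linear map $\Phi$ defined on $R_{1,1}$ and generic $g$,*

$$\dim\Phi(W_1(g))=\min(n-1,\operatorname{rank}\Phi).$$

*Proof.* Let $r\le n-1$ be the generic, and hence maximal, dimension. Suppose that $r\le n-2$. Some $r$ of the vectors $\Phi(x_l)$ are generically independent. By permuting the basis, every $r$ of them are.

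Given $i\ne j$, replace $v_i$ by $v_i+v_j$. This leaves $x_l$ unchanged for $l\ne i,j$, and their images already span the $r$-dimensional space $\Phi(W_1(g))$. It sends $x_i$ to $x_i+v_jv_i^*$. Maximality of $r$ forces $\Phi(v_jv_i^*)\in\Phi(W_1(g))$. Hence $\Phi(W_1(g))$ is the whole image of $\Phi$, and $r=\operatorname{rank}\Phi$. ∎
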